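\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bp}{\mathbf p}
\newcommand{\bP}{\mathbf P}
\newcommand{\vx}{\vec x}
\newcommand{\va}{{\vec a}}
\newcommand{\cA}{\mathcal A}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Depth cannot be traded for degree: lower bounds for shallow networks with polynomial decision functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
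Shallow networks with quadratic or higher order decision functions have been proposed as a substitute for deep networks in the solution of inverse problems. We show that in high dimension the substitution can have exponential cost. There is a ReLU network on the unit cube of $\R^n$, with two hidden layers and $4n+1$ neurons, which shallow networks of any fixed degree $D$ approximate hardly better than the zero function does, unless they have exponentially many neurons. The weights are unrestricted, and each neuron may have its own activation function. The same lower bound holds for a single neuron of degree $D+1$. Both results follow from a dichotomy: a product $\varphi(x_1)\cdots\varphi(x_n)$ either is the exponential of a polynomial of degree at most $D$, or has exponentially small correlation with every network of degree $D$ and subexponential width. A second estimate allows the degree to grow with the dimension.
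\end{abstract}

\noindent\textbf{Keywords:} Quadratic neural networks; depth separation; ansatz functions; lower bounds.\\
\textbf{MSC:} 41A30; 41A63; 68T07; 65J22

\section{Introduction}

Let $I=(0,1)$, let $F$ be an operator defined on $L^2(I^n)$, and suppose that the inverse problem
\begin{equation}\label{eq:op}
F(f)=\mathbf y
\end{equation}
is solved by searching a set $\bP$ of ansatz functions. Whatever the operator and the algorithm, the reconstruction error is at least the distance from $f$ to $\bP$. Frischauf, Scherzer and Shi \cite{FSS24} take for $\bP$ a set of shallow networks with quadratic or higher order decision functions. They find that the convergence conditions of the Gauss--Newton method are then much simpler than for deep networks, and they ask whether these networks also approximate about as well as deep ones. We answer this question in the negative, for the following larger class.

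\begin{definition}[Shallow networks with polynomial decision functions]\label{de:net}
A \emph{shallow network of width $N$, degree $D\ge1$ and arity $r\ge 1$} is a function
\begin{equation}\label{eq:net}
\bp(\vx)=\sum_{j=1}^N\sigma_j\big(q_j(\vx)\big),\qquad \vx\in I^n .
\end{equation}
The \emph{decision functions} $q_j:\R^n\to\R^r$ are polynomial maps of total degree at most $D$. The \emph{activation functions} $\sigma_j:\R^r\to\C$ are arbitrary Borel functions for which the \emph{neurons} $\sigma_j\circ q_j$ belong to $L^2(I^n)$. We write $\bP(n,N,D,r)$ for the set of these networks.
\end{definition}

Ordinary neurons have $r=1$, and their outer weights are absorbed in $\sigma_j$. Throughout, $\ip\cdot\cdot$ and $\norm\cdot$ refer to the complex space $L^2$ of $I$ or $I^n$.

For $D=1$ the comparison with deep networks has been studied extensively. Eldan and Shamir \cite{ES16} gave an exponential separation between one and two hidden layers, with unrestricted weights and a specially constructed measure. Further separations are due to Daniely \cite{Dan17}, who bounds the weights, and to Safran and Shamir \cite{SS17}. Venturi, Jelassi, Ozuch and Bruna \cite{VJOB22} use oscillating functions of product form, which are close to our examples. Recent papers treat the Gaussian measure \cite{BGO26}, the uniform measure on the cube with arbitrary activation functions \cite{DS26}, and ReLU networks of larger depth \cite{Saf26}. All these lower bounds concern affine decision functions. Telgarsky \cite{Tel16} admits polynomial ones, but his activation functions are piecewise polynomial and the depth of his examples is unbounded. Sums of the form \eqref{eq:net} also occur in the theory of linear superpositions \cite{VK67}, where the dimension is fixed. We know of no earlier exponential separation between networks with two hidden layers and the class of Definition~\ref{de:net}, even for $D=2$ and $r=1$.

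Let $\Lambda(s)=1-4\operatorname{dist}(s,\Z)$ be the triangle wave. The function
\begin{equation}\label{eq:target}
f_n(\vx)=\Lambda\Big(\sum_{i=1}^n|2x_i-1|\Big)
\end{equation}
is a ReLU network with two hidden layers and $4n+1$ neurons. We prove that for every $D$ and $\epsilon>0$ there is $c>0$ such that, for large $n$,
\[
\norm{f_n-\bp}\ge(1-\epsilon)\norm{f_n}\quad\text{ for all }\bp\in\bP(n,N,D,r)\text{ with }N\le e^{cn},\ r\le cn .
\]
This follows from a classification of all product functions
\[
\varphi^{\otimes n}(\vx)=\varphi(x_1)\cdots\varphi(x_n),\qquad\varphi\in L^2(I),
\]
into those which are a single neuron and those which need exponentially many.

\subsection*{Outline of this paper}
Section~\ref{sec:ex} lists networks covered by Definition~\ref{de:net}. Section~\ref{sec:mot} explains what a lower bound has to overcome and gives the algebraic fact behind ours. Section~\ref{sec:main} contains the main result, Theorem~\ref{th:main}, and its consequences for depth and degree. Section~\ref{sec:grow} gives a lower bound of order $4^n/n$ which is uniform in $D$. Two one-dimensional lemmas are proved in Appendix~\ref{sec:app}.

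\section{Examples of networks with polynomial decision functions}\label{sec:ex}

\begin{example}
Affine linear networks have $D=1$. The general, constrained and radial quadratic networks of \cite{FSS24} have $D=2$. So do the sign based networks of that paper, when restricted to $I^n$, while its cubic networks have $D=3$. In all these cases $r=1$. Sums of complex Gaussians with arbitrary covariances have $D=r=2$. A product of $r$ ordinary neurons is one neuron of arity $r$, and so is a network of any depth whose first layer has $r$ neurons.
\end{example}

We use two elementary properties of the class.

\begin{lemma}\label{le:basic}
Let $\bp\in\bP(n,N,D,r)$.
\begin{enumerate}
\item $\bp$ is an $L^2$-limit of elements of $\bP(n,N,D,r)$ whose activation functions are polynomials.
\item If $n-k$ of the variables are frozen, then for almost all frozen values the resulting function belongs to $\bP(k,N,D,r)$.
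\end{enumerate}
\end{lemma}

\begin{proof}
The image of the Lebesgue measure on $I^n$ under $q_j$ has compact support. Hence polynomials are dense in its $L^2$-space, which contains $\sigma_j$. This proves the first assertion. The second follows from Fubini's theorem.
\end{proof}

\section{Motivation}\label{sec:mot}

\subsection{Motivation 1: Why the known examples do not suffice}
The hard function of \cite{ES16} depends only on $|\vx|^2$, and that of \cite{Dan17} depends only on an inner product. Each is a single quadratic neuron in the sense of Definition~\ref{de:net}, as is each ellipse of the Shepp--Logan phantom. Radial examples have indeed been used as evidence in favor of quadratic networks \cite{FXW20}.

Moreover, it is not enough to show that a target has small correlation with each neuron. Such an estimate bounds the sum of the outer weights from below, but says nothing about the width if huge weights cancel. The Gauss--Newton method for \eqref{eq:op} imposes no bound on the weights. We therefore need to estimate $\ip\bp f$ in terms of the norm of the whole sum $\bp$.

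\subsection{Motivation 2: The chain rule}
Fix $D$. Let $A=\sum_{l=0}^s p_l(x)\,(d/dx)^l$ be an ordinary differential operator of order at most $s$ with complex polynomial coefficients. We say that $A$ has \emph{weight at most $d$} if
\[
\deg p_l+l(D-1)\le d\quad\text{ whenever }p_l\neq0 .
\]

\begin{lemma}\label{le:chain}
Let $\bp$ be as in \eqref{eq:net}, with polynomial activation functions. For $i=1,\dots,n$ let $A_i$ have order at most $s$ and weight at most $d_i$. Then $(A_1\otimes\dots\otimes A_n)\bp$ is a linear combination of those functions
\begin{equation}\label{eq:list}
\vx^{\,\beta}\,(\partial^\nu\sigma_j)(q_j(\vx)),\qquad 1\le j\le N,\quad \nu\in\mathbb N_0^r,\ |\nu|\le sn,\quad\beta\in\mathbb N_0^n,
\end{equation}
for which $|\beta|\le d_1+\dots+d_n$.
\end{lemma}

\begin{proof}
By the product and chain rules, a partial derivative raises $|\nu|$ by at most $1$ and $|\beta|$ by at most $D-1$. Multiplication by $p_l(x_i)$ raises $|\beta|$ by at most $\deg p_l$.
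\end{proof}

This is the observation behind the method of shifted partial derivatives of Kayal \cite{Kay12}. He used it to bound the length of \emph{exact} representations by sums of powers of polynomials of bounded degree. The dimension of a space of derivatives is not stable under perturbations in $L^2$, and the next section turns the dimension count into an $L^2$ estimate.

\section{Lower bounds for networks of fixed degree}\label{sec:main}

\begin{definition}[Hard functions]\label{de:hard}
A function $0\ne\varphi\in L^2(I)$ is \emph{hard for degree $D$} if there is $\kappa<1$ such that
\begin{equation}\label{eq:hard}
|\ip\bp{\varphi^{\otimes n}}|\le\Big(N\binom{n+r}r\Big)^{1/2}\kappa^n\,\norm\bp\,\norm{\varphi^{\otimes n}}
\end{equation}
for all $n,N,r$ and all $\bp\in\bP(n,N,D,r)$. For a probability measure $\mu$ on $\R$, hardness \emph{with respect to $\mu$} is defined by replacing $L^2(I^n)$ with $L^2(\mu^{\otimes n})$, here and in Definition~\ref{de:net}.
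\end{definition}

A correlation bound gives an error bound, since for $0\le\rho\le1$
\begin{equation}\label{eq:dist}
|\ip\bp f|\le\rho\norm\bp\norm f\quad\Longrightarrow\quad\norm{f-\bp}^2\ge(1-\rho^2)\norm f^2 .
\end{equation}
We reduce \eqref{eq:hard} to the construction of the following one-dimensional object.

\begin{definition}[Test system]\label{de:test}
A \emph{test system of order $s$} is a finite family $(A_a,d_a,y_a)_{a\in\cA}$. Here $A_a$ is a differential operator of order at most $s$ and weight at most $d_a$, and $y_a\in L^2(I)$. We require:
\begin{enumerate}
\item For all $a,a'\in\cA$ there is a function $A_a^\dagger y_{a'}\in L^2(I)$ such that $\ip{A_ap}{y_{a'}}=\ip p{A_a^\dagger y_{a'}}$ for all polynomials $p$.
\item For all complex matrices $Y$,
\begin{equation}\label{eq:bessel}
\Big\|\sum_{a,a'}Y_{aa'}A_a^\dagger y_{a'}\Big\|^2\le\sum_{a,a'}|Y_{aa'}|^2 .
\end{equation}
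\end{enumerate}
\end{definition}

\begin{lemma}\label{le:tensor}
Consider a test system of order $s$, let $0<t<1$, and suppose that
\begin{equation}\label{eq:rep}
\varphi=\sum_{a\in\cA}\gamma_a\,t^{d_a/2}A_a^\dagger y_a+\varphi_1\qquad\text{with }|\gamma_a|\le\gamma\text{ and }\varphi_1\in L^2(I).
\end{equation}
Then every $\bp\in\bP(n,N,D,r)$ satisfies
\[
|\ip\bp{\varphi^{\otimes n}}|\le\Big(N\binom{sn+r}r\Big)^{1/2}\Big(\frac\gamma{\sqrt{1-t}}+\norm{\varphi_1}\Big)^n\norm\bp .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{le:basic} we may assume that the activation functions are polynomials. Put $B=N\binom{sn+r}r$.

Suppose first that $\varphi_1=0$. For $\va\in\cA^n$ let $A_\va=\bigotimes_iA_{a_i}$, $y_\va=\bigotimes_iy_{a_i}$ and $d(\va)=\sum_id_{a_i}$. Consider the matrix
\[
M_{\va,\va'}=\ip{A_\va\bp}{y_{\va'}}=\Big\langle\bp,\bigotimes_iA_{a_i}^\dagger y_{a_i'}\Big\rangle .
\]
The map $\bp\mapsto M$ is the adjoint of the $n$-th tensor power of the contraction in \eqref{eq:bessel}. Therefore $\sum|M_{\va,\va'}|^2\le\norm\bp^2$.

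Apply the map $h\mapsto(\ip h{y_{\va'}})_{\va'}$ to the functions \eqref{eq:list}, listed by increasing $|\beta|$. Orthonormalize the images in this order, discarding dependent ones. We obtain orthonormal vectors $z\in\C^{\cA^n}$. Let $d_z$ be the value of $|\beta|$ at which $z$ was produced. There are $B$ pairs $(j,\nu)$, so
\[
\sum_zt^{d_z}\le B\sum_{\beta\in\mathbb N_0^n}t^{|\beta|}=B(1-t)^{-n}.
\]
By Lemma~\ref{le:chain}, row $\va$ of $M$ equals $\sum_zc_{\va,z}\,z$, where $c_{\va,z}=0$ if $d_z>d(\va)$. Moreover $\sum|c_{\va,z}|^2\le\norm\bp^2$. The Cauchy--Schwarz inequality and $\sum_\va|z(\va)|^2=1$ now give
\[
|\ip\bp{\varphi^{\otimes n}}|\le\gamma^n\sum_\va t^{d(\va)/2}|M_{\va,\va}|
\le\gamma^n\sum_{\va,z}|c_{\va,z}|\,t^{d_z/2}|z(\va)|
\le B^{1/2}\Big(\frac\gamma{\sqrt{1-t}}\Big)^n\norm\bp .
\]

In general write $\varphi=\varphi_0+\varphi_1$ and expand $\varphi^{\otimes n}$. Consider a term with $k$ factors $\varphi_0$. Freeze the other $n-k$ variables, apply the case already proved, and use the Cauchy--Schwarz inequality in the frozen variables. The term contributes at most
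$B^{1/2}(\gamma/\sqrt{1-t})^k\norm{\varphi_1}^{n-k}\norm\bp$. The binomial theorem completes the proof.
\end{proof}

For $\norm\varphi=1$ we have to achieve $\gamma/\sqrt{1-t}+\norm{\varphi_1}<1$. Put
\[
J=D+1,\qquad b(x)=x(1-x),\qquad Xu=bu',\qquad X^\dagger u=-(bu)' .
\]
The operator $X$ has weight $J$. We shall see that multiplication by suitable polynomials of degree at most $J$ misses the goal only by a term of order $t^{J+1}$, and that adding $X$ gains a term of order $t^J$.

The test functions are taken from the Hilbert space
\[
W=\{u\in L^2(I):Xu\in L^2(I)\},\qquad\norm u_W^2=\norm u^2+\norm{Xu}^2,
\]
where derivatives are understood as distributions on $I$. Since $|b'|\le1$, we have $\norm{X^\dagger u}^2\le2\norm u_W^2$ and $\norm{Xu}\le\norm{X^\dagger u}+\norm u$. Furthermore
\begin{equation}\label{eq:parts}
\ip{Xu}v=\ip u{X^\dagger v}\quad\text{ for }u,v\in W .
\end{equation}
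Indeed, $bu\bar v$ has an integrable derivative and hence limits at $0$ and $1$. These limits vanish because $u\bar v$ is integrable and $1/b$ is not integrable at either end.

\begin{lemma}\label{le:construct}
Let $0\neq\varphi\in L^2(I)$, and let $V$ be the space of all functions $p\varphi$, where $p$ is a complex polynomial of degree at most $J$. If the distribution $X\varphi$ does not belong to $V$, then $\varphi$ is hard for degree $D$.
\end{lemma}

\begin{proof}
Let $\norm\varphi=1$. We use two small parameters. First $\eta\in(0,1)$ is fixed, and then $\delta$ tends to $0$. The constants $C$, $C_1$ and those in $O(\cdot)$ depend only on $\varphi$ and $D$.

\emph{Step 1: Splitting $\varphi$.} Lemma~\ref{le:split} provides $g,u\in W$, depending on $\delta$, with
\[
\varphi=g+\delta X^\dagger u,\qquad u\perp V,
\]
such that $\omega=1-\norm g^2$ is positive, tends to $0$ with $\delta$, and satisfies
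\begin{equation}\label{eq:split}
2\delta\norm u^2\le\omega,\qquad\norm{\varphi-g}^2\le\omega,\qquad\delta^2\norm u_W^2\le C\omega,\qquad\delta\norm g_W^2\le C\omega .
\end{equation}
Define $t$ by $t^J=8\omega/\eta$. Then $t$ also tends to $0$ with $\delta$.

By Lemma~\ref{le:balance} there are real polynomials $\pi_0=1,\pi_1,\dots,\pi_J$, with $\deg\pi_j=j$ and coefficients bounded by $C$, and a number $\Gamma>0$, such that
\[
K=\sum_{j=0}^Jt^j\pi_j^2\quad\text{ satisfies }\quad1\le K\le2\ \text{ on }I,\qquad\int_I\pi_i\pi_j\frac{|g|^2}K\,dx=\begin{cases}\Gamma,&i=j,\\0,&i\ne j.\end{cases}
\]
Multiply the equations with $i=j$ by $t^j$ and add them. This gives $\Gamma\sum_jt^j=\norm g^2$, that is,
\begin{equation}\label{eq:Gamma}
\frac\Gamma{1-t}=\frac{1-\omega}{1-t^{J+1}} .
\end{equation}
In particular $\Gamma\to1$.

\emph{Step 2: The operators.} Let $\cA=\{0,\dots,J,*\}$ and
\[
A_j=A_j^\dagger=t^{j/2}\pi_j,\quad d_j=j,\qquad A_*=\sqrt{\eta\delta}\,X,\quad A_*^\dagger=\sqrt{\eta\delta}\,X^\dagger,\quad d_*=J .
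\]
Given $w_a\in W$, put $U=\sum_{j=0}^JA_jw_j$. Then $|U|^2\le K\sum_j|w_j|^2$ pointwise, and $\norm{XU}^2\le C_1\sum_j\norm{w_j}_W^2$ for some $C_1\ge2$. Equip $W$ with the inner product
\[
[v,w]=\int_IKv\bar w\,dx+C_1\eta\delta\,\ip vw_W .
\]
By \eqref{eq:parts} and $K\ge1$,
\begin{align*}
\Big\|\sum_{a\in\cA}A_a^\dagger w_a\Big\|^2
&=\norm U^2+2\sqrt{\eta\delta}\operatorname{Re}\ip{XU}{w_*}+\eta\delta\norm{X^\dagger w_*}^2\\
&\le\norm U^2+\eta\delta\norm{XU}^2+\norm{w_*}^2+2\eta\delta\norm{w_*}_W^2
\ \le\ \sum_{a\in\cA}[w_a,w_a].
\end{align*}
Let $(y_a)$ be any $[\cdot,\cdot]$-orthogonal family in $W$ with $[y_a,y_a]\le1$. The choice $w_a=\sum_{a'}Y_{aa'}y_{a'}$ proves \eqref{eq:bessel}, so $(A_a,d_a,y_a)$ is a test system of order $1$.

\emph{Step 3: Almost orthogonal test functions.} Put
\[
v_j=\frac{\pi_jg}K\quad(0\le j\le J),\qquad v_*=\sqrt{\frac\delta{8\omega}}\;u .
\]
The definitions of $K$ and $t$ give
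\begin{equation}\label{eq:exact}
\sum_{a\in\cA}t^{d_a/2}A_a^\dagger v_a=g+\delta X^\dagger u=\varphi .
\end{equation}
We have $\norm{v_j}\le C$ and $\norm{v_j}_W\le C\norm g_W$. By \eqref{eq:split}, the Gram matrix of $v_0,\dots,v_J$ with respect to $[\cdot,\cdot]$ is therefore $\Gamma\,\mathrm{Id}+O(\eta\omega)$. Similarly $[v_*,v_*]\le\frac18+C\eta\le\frac14$ if $\eta$ is small. Finally, $u\perp\pi_j\varphi$ implies
\[
|[v_*,v_j]|\le\sqrt{\frac\delta{8\omega}}\Big(|\ip u{\pi_j(g-\varphi)}|+C\delta\norm u_W\norm g_W\Big)\le C\sqrt\omega .
\]

\emph{Step 4: Orthogonalization.} Orthogonalize $v_0,\dots,v_J,v_*$ in this order with respect to $[\cdot,\cdot]$, without normalizing. Write the results as $\tilde v_a=\gamma_ay_a$, where $\gamma_a=[\tilde v_a,\tilde v_a]^{1/2}$, and $y_a=0$ if $\gamma_a=0$. Orthogonalization does not increase norms, so $\gamma=\max_a\gamma_a$ satisfies
\[
\gamma^2\le\Gamma+C\eta\omega .
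\]
By \eqref{eq:exact}, the representation \eqref{eq:rep} holds with $\varphi_1=\sum_at^{d_a/2}A_a^\dagger(v_a-\tilde v_a)$. By Step 3, $v_a-\tilde v_a$ is a linear combination of $v_0,\dots,v_J$, with coefficients $O(\eta\omega)$ if $a\ne*$ and $O(\sqrt\omega)$ if $a=*$. For $i,j\le J$ we have $\norm{t^{j/2}A_j^\dagger v_i}\le C$ and
\[
\norm{t^{J/2}A_*^\dagger v_i}=\sqrt{8\omega\delta}\,\norm{X^\dagger v_i}\le C\omega .
\]
Hence $\norm{\varphi_1}\le C\eta\omega+C\omega^{3/2}$.

By \eqref{eq:Gamma}, $\gamma^2/(1-t)\le1-\omega+2t^{J+1}+C\eta\omega$. Since $t^{J+1}=8t\omega/\eta$, we conclude that
\[
\frac\gamma{\sqrt{1-t}}+\norm{\varphi_1}\le1-\omega\Big(\frac12-\frac{8t}\eta-C\eta-C\sqrt\omega\Big).
\]
Fix $\eta$ so small that also $C\eta\le\frac14$ here. For small $\delta$ the right hand side is less than $1$, and Lemma~\ref{le:tensor} gives \eqref{eq:hard}.
\end{proof}

The next lemma shows that hardness on a subinterval is enough.

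\begin{lemma}\label{le:local}
Let $\mu$ be a probability measure on $\R$ and $\varphi\in L^2(\mu)$. Suppose that $\mu\ge\mu_0$, where $\mu_0$ is a positive multiple of the Lebesgue measure on a bounded interval $I'$. If $\varphi|_{I'}$, transported affinely to $I$, is hard for degree $D$, then $\varphi$ is hard for degree $D$ with respect to $\mu$.
\end{lemma}

\begin{proof}
Let $\kappa_0<1$ be the constant of the restriction, $\mu_1=\mu-\mu_0$, and $m_l=\int|\varphi|^2d\mu_l$. We may assume $m_0+m_1=1$, and we have $m_0>0$. For $S\subseteq\{1,\dots,n\}$ let $\mu_S$ be the product measure with factors $\mu_0$ in the coordinates from $S$ and $\mu_1$ elsewhere. Then $\mu^{\otimes n}=\sum_S\mu_S$. Freezing the variables outside $S$ gives
\[
\Big|\int\bp\,\overline{\varphi^{\otimes n}}\,d\mu_S\Big|\le\Big(N\binom{n+r}r(\kappa_0^2m_0)^{|S|}m_1^{n-|S|}\Big)^{1/2}\norm\bp_{L^2(\mu_S)} .
\]
Sum over $S$ and apply the Cauchy--Schwarz inequality. This proves \eqref{eq:hard} with $\kappa^2=\kappa_0^2m_0+m_1<1$.
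\end{proof}

We arrive at the main result.

\begin{theorem}[Dichotomy for product functions]\label{th:main}
Let $D\ge1$ and $0\ne\varphi\in L^2(I)$. Exactly one of the following holds.
\begin{enumerate}
\item $\varphi=e^P$ almost everywhere for a complex polynomial $P$ of degree at most $D$. Then $\varphi^{\otimes n}$ is a single neuron of degree $D$ and arity $2$, and of arity $1$ if $\varphi>0$ or $|\varphi|=1$.
\item There is $\kappa<1$ such that, for all $n,N,r$ and all $\bp\in\bP(n,N,D,r)$,
\[
|\ip\bp{\varphi^{\otimes n}}|\le\Big(N\binom{n+r}r\Big)^{1/2}\kappa^n\,\norm\bp\,\norm{\varphi^{\otimes n}} .
\]
\end{enumerate}
The same dichotomy holds on $\R^n$ with the standard Gaussian measure.
\end{theorem}

\begin{proof}
In the first case $\varphi^{\otimes n}$ is a function of the real and imaginary parts of $\sum_iP(x_i)$. One of these is constant if $\varphi>0$ or $|\varphi|=1$. The choice $\bp=\varphi^{\otimes n}$ with large $n$ shows that the two cases exclude each other.

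Suppose that the first case does not hold. If $X\varphi\notin V$, then Lemma~\ref{le:construct} applies. Otherwise $\varphi'=(p/b)\varphi$ on $I$ with $\deg p\le D+1$. By partial fractions,
\[
\varphi(x)=x^\alpha(1-x)^{\alpha'}e^{P(x)},\qquad\deg P\le D,
\]
with complex $\alpha,\alpha'$ not both zero. Thus $\varphi'/\varphi$ has a pole at $0$ or $1$, and $(x-\frac14)(\frac34-x)\varphi'/\varphi$ is not a polynomial. Lemma~\ref{le:construct} therefore applies to the restriction of $\varphi$ to $(\frac14,\frac34)$, transported to $I$. By Lemma~\ref{le:local}, $\varphi$ is hard.

For the Gaussian measure, let $\varphi\ne0$ not be of the form $e^P$ with $\deg P\le D$ on $\R$. By the identity theorem, its restriction to a large bounded interval is neither zero nor of that form. Apply the result for the cube and Lemma~\ref{le:local}.
\end{proof}

\begin{corollary}[Depth and degree separation]\label{co:sep}
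Let $\psi:[0,1]\to\R$ be continuous and not a polynomial of degree at most $D$. Let $h\ne0$ be continuous and $1$-periodic with mean zero, and put
\[
f_n(\vx)=h\Big(\sum_{i=1}^n\psi(x_i)\Big).
\]
Then $\norm{f_n}\to\norm h$. For every $\epsilon\in(0,1)$ there are $c>0$ and $n_0$ such that
\[
\norm{f_n-\bp}\ge(1-\epsilon)\norm{f_n}
\]
whenever $n\ge n_0$, $N\le e^{cn}$, $r\le cn$ and $\bp\in\bP(n,N,D,r)$.
\end{corollary}

\begin{proof}
For integers $k\ne0$ let $\varphi_k=e^{2\pi ik\psi}$. If $\varphi_k=e^P$, then $2\pi ik\psi-P$ is continuous with values in $2\pi i\Z$, hence constant. This is impossible for $\deg P\le D$, so $\varphi_k$ is hard. It also follows that $|\int_I\varphi_k|<1$. Thus the distribution of $\sum_i\psi(x_i)$ modulo $1$ tends to the uniform distribution, and $\norm{f_n}\to\norm h$.

By Fej\'er's theorem, $h$ is uniformly within $\epsilon\norm h/2$ of a sum $\sum_{0<|k|\le k_0}h_ke^{2\pi iks}$. Let $\kappa<1$ be valid for these finitely many $\varphi_k$. Then
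\[
|\ip\bp{f_n}|\le\Big(\frac\epsilon2\norm h+\Big(N\binom{n+r}r\Big)^{1/2}\kappa^n\sum_k|h_k|\Big)\norm\bp .
\]
For $r\le cn$ we have $\binom{n+r}r\le(e(1+1/c))^{cn}$. If $c$ is small, the second term therefore tends to $0$, uniformly in the admissible $N$ and $r$. Now use \eqref{eq:dist} with $\rho=\epsilon$.
\end{proof}

\begin{example}[A second layer against any degree]
For $0\le s\le n$,
\begin{equation}\label{eq:relu}
\Lambda(s)=1-4s_++8\sum_{k=1}^{2n-1}(-1)^{k+1}(s-k/2)_+ ,
\end{equation}
and $|2x-1|=(2x-1)_++(1-2x)_+$. So \eqref{eq:target} is a ReLU network with hidden layers of $2n$ and $2n+1$ neurons. Corollary~\ref{co:sep} applies to this one sequence of functions for every $D$.
\end{example}

\begin{example}[Every degree counts]
The single neuron $\cos(2\pi\sum_ix_i^{D+1})$ needs exponentially many neurons of degree $D$. For $D=2$ this separates the cubic networks of \cite{FSS24} from all the quadratic ones. The same holds for $\Lambda(\sum_ix_i^{D+1})$, which consists of $2n+1$ ReLU neurons of degree $D+1$.
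\end{example}

\begin{example}[Piecewise constant phantoms]
By Theorem~\ref{th:main}, the checkerboard $\prod_i\operatorname{sgn}(2x_i-1)$ satisfies \eqref{eq:hard} for every $D$.

A convex example is the part of an $\ell^1$-ball given by $\Omega=\{\vx\in I^n:S(\vx)\le0\}$, where $S(\vx)=\sum_i(|2x_i-1|-\frac12)$. Put $\Phi(\tau)=\int_{I^n} e^{i\tau S}=(2\sin(\tau/2)/\tau)^n$. From $\operatorname{sgn}S=\frac2\pi\int_0^\infty\sin(\tau S)\,d\tau/\tau$ we get
\[
\ip{\operatorname{sgn}S}{\sin S}=\frac1\pi\int_0^\infty\frac{\Phi(1-\tau)-\Phi(1+\tau)}\tau\,d\tau\sim\sqrt{\frac{24}{\pi n}} .
\]
Here Laplace's method is used at $\tau=1$. The range $|\tau-1|\ge\frac12$ contributes exponentially little, by the mean value theorem near $\tau=0$. Since $\int\sin S=0$, we obtain $|\ip{1_\Omega}{e^{iS}}|\ge1.3\,n^{-1/2}$ for large $n$. If $\norm{1_\Omega-\bp}\le n^{-1/2}$, then $\norm\bp\le2$ and $|\ip\bp{e^{iS}}|\ge0.3\,n^{-1/2}$. The product function $e^{iS}$ falls under the second case of Theorem~\ref{th:main}. So, for fixed $D$ and $r$, accuracy $n^{-1/2}$ requires exponential width, whereas a Euclidean ball is one quadratic neuron.
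\end{example}

\begin{remark}[Sharpness]
Let $f$ have Lipschitz constant $L$. Truncating its cosine series gives an $L^2$-error of at most $\epsilon$ with the affine neurons $\cos(\pi\vec k\cdot\vx)$, $\vec k\in\Z^n$, $|\vec k|\le L/(\pi\epsilon)$. For each $\tau>0$ their number is at most $e^{\tau L^2/(\pi\epsilon)^2}(\sum_{j\in\Z}e^{-\tau j^2})^n$. For fixed $\epsilon$ this is $e^{O(n)}$ for the function \eqref{eq:target}, which has $L=8\sqrt n$, and it is $e^{o(n)}$ whenever $L=o(\sqrt n)$. Thus \eqref{eq:target} needs width $e^{\Theta(n)}$, and its Lipschitz constant has the least order for which this is possible.
\end{remark}

\section{Lower bounds for networks of growing degree}\label{sec:grow}

The constant $\kappa$ of Theorem~\ref{th:main} depends on $D$. This dependence disappears if the target oscillates on the scale $1/D$.

\begin{theorem}[Uniform estimate]\label{th:grow}
Let $\varphi=\sum_{k\in\Z}c_ke^{2\pi ikx}\ne0$ with $(c_k)\in\ell^2$, and let $c_\infty=\max_k|c_k|$. There are integers $m$ and $C_0$, depending only on $\varphi$, with the following property. For all $D$ and all integers $\lambda\ge C_0D$, the function $\varphi_\lambda(x)=\varphi(\lambda x)$ satisfies
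\[
|\ip\bp{\varphi_\lambda^{\otimes n}}|\le\Big(N\binom{mn+r}r\Big)^{1/2}(9c_\infty)^n\norm\bp
\]
for all $n,N,r$ and all $\bp\in\bP(n,N,D,r)$.
\end{theorem}

For comparison, a single plane wave, which is an affine neuron, attains the value $c_\infty^n\norm\bp$.

\begin{proof}
Choose a finite set $Z\subset\Z$, then $\chi\in C_c^\infty(I)$ with $0\le\chi\le1$, and then an integer $m\ge|Z|$, such that $\varphi_Z=\sum_{k\in Z}c_ke^{2\pi ikx}$ satisfies
\begin{equation}\label{eq:choice}
\norm{\varphi-\varphi_Z}\le\frac{c_\infty}4,\qquad\norm{\varphi_Z}_\infty\norm{1-\chi}\le\frac{c_\infty}4,\qquad\frac{\norm{\varphi_Z}_\infty}{\sqrt m}\le\frac{c_\infty}4 .
\end{equation}
Put $\ell=mD$ and $\theta=\ell/\lambda\le m/C_0$. Constants $C$ depend only on $\varphi$ and these choices. We take $C_0$ large, so that $\theta\le1$ is as small as needed.

Let $T_j(x)=\cos(j\arccos(2x-1))$. These polynomials satisfy
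\begin{equation}\label{eq:cheb}
|T_j|\le1\text{ on }I,\qquad2T_j^2=1+T_{2j},\qquad\Big\|\sum_{j\ge1}Y_jT_j\Big\|^2\le\sum_{j\ge1}|Y_j|^2 .
\end{equation}
The last inequality follows from the substitution $2x-1=\cos\vartheta$. Let $L_k$, $k\in Z$, be the Lagrange polynomials of the nodes $Z$. Put $E_k(x)=e^{2\pi ik\lambda x}$ and $\partial=(2\pi i\lambda)^{-1}d/dx$. For $1\le j\le\ell$ and $k\in Z$ define
\[
A_{jk}=(2\ell)^{-1/2}\,T_jL_k(\partial),\qquad d_{jk}=2\ell,\qquad y_{jk}=\chi T_jE_k .
\]
The operator $A_{jk}$ has order at most $m$ and weight at most $2\ell$. On $C_c^\infty(I)$ its adjoint is $A_{jk}^\dagger y=(2\ell)^{-1/2}L_k(\partial)(T_jy)$.

Let $R$ and $\tilde R$ be polynomials of degree at most $2\ell$. Expansion in Legendre polynomials gives the Bernstein inequality $\int_Ib^l|R^{(l)}|^2\le(2\ell+l)^{2l}\norm R^2$. Hence $\norm{\partial^l(\chi R)}\le C\theta\norm R$ for $1\le l\le m$. Since $\partial(E_kv)=E_k(k+\partial)v$, we obtain
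\begin{equation}\label{eq:filter}
\norm{L_k(\partial)(\chi RE_{k'})-L_k(k')\,\chi RE_{k'}}\le C\theta\norm R\qquad(k,k'\in Z).
\end{equation}
One integration by parts also gives
\begin{equation}\label{eq:orth}
|\ip{\chi RE_k}{\chi\tilde RE_{k'}}|\le C\theta\norm R\norm{\tilde R}\qquad(k\ne k').
\end{equation}

Given a matrix $Y$, put $R_{kk'}=\sum_{j,j'}Y_{jk,j'k'}T_jT_{j'}$. By \eqref{eq:cheb}, $\sum\norm{R_{kk'}}^2\le\ell\sum|Y_{jk,j'k'}|^2$. Therefore \eqref{eq:filter} and \eqref{eq:orth} yield
\[
\Big\|\sum Y_{jk,j'k'}A_{jk}^\dagger y_{j'k'}\Big\|^2=\frac1{2\ell}\Big\|\sum_{k,k'}L_k(\partial)(\chi R_{kk'}E_{k'})\Big\|^2\le\frac{1+C\theta}2\sum|Y_{jk,j'k'}|^2 .
\]
For small $\theta$ we thus have a test system of order $m$.

The polynomial $R_0=\frac2\ell\sum_{j=1}^\ell T_j^2$ satisfies $\norm{R_0-1}\le\ell^{-1/2}$ by \eqref{eq:cheb}. Consider
\[
\varphi_0=\sqrt{8/\ell}\,\sum_{j,k}c_kA_{jk}^\dagger y_{jk}=\sum_{k\in Z}c_kL_k(\partial)(\chi R_0E_k).
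\]
By \eqref{eq:filter} it lies within $C\theta$ of $\chi R_0\,\varphi_Z(\lambda\,\cdot)$. With \eqref{eq:choice} we get $\norm{\varphi_\lambda-\varphi_0}\le\frac34c_\infty+C\theta\le0.8\,c_\infty$.

Take $t=2\ell/(2\ell+1)$. Then \eqref{eq:rep} holds for $\varphi_\lambda$ with $\gamma=c_\infty\sqrt{8/\ell}\;t^{-\ell}$, and
\[
\frac{\gamma^2}{1-t}\le\frac{8e(2\ell+1)}\ell\,c_\infty^2\le24e\,c_\infty^2\le(8.1\,c_\infty)^2 .
\]
Lemma~\ref{le:tensor} gives the assertion.
\end{proof}

\begin{corollary}[Separation for all degrees and dimensions]\label{co:grow}
There are absolute constants $C,c>0$ with the following property. For all $n$ and $D$ there is a ReLU network $f:I^n\to[-1,1]$ with two hidden layers, at most $CnD$ neurons and parameters bounded by $CnD$, such that
\[
\bp\in\bP(n,N,D,1)\ \text{ and }\ \norm{f-\bp}\le\tfrac13\quad\Longrightarrow\quad N\ge c\,4^n/n .
\]
\end{corollary}

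\begin{proof}
Let $\psi$ be the $1$-periodic function whose graph over $[0,1]$ consists of $64$ symmetric tents of width $1/64$ and heights $1,\dots,64$. Let $\varphi=e^{2\pi i\psi}$. A linear piece of $\psi$ with slope $\xi$ contributes at most $\min\{1/128,\,1/(\pi|\xi-k|)\}$ to $|c_k|$. The $128$ slopes are distinct multiples of $128$, so
\[
c_\infty\le\frac2{128}\Big(1+\frac1\pi\sum_{j=1}^{127}\frac1j\Big)<\frac1{18}.
\]
Take $\lambda=C_0D$ and $f(\vx)=\Lambda(\sum_i\psi(\lambda x_i))$. The first layer needs $128\lambda n$ neurons. By \eqref{eq:relu}, with $64n$ in place of $n$, the second needs $128n+1$.

Each linear piece of $\psi$ runs between two distinct integers. Hence $\sum_i\psi(\lambda x_i)$ is uniformly distributed modulo $1$, and
\[
\norm f^2=\frac13,\qquad\ip f{\varphi_\lambda^{\otimes n}}=\int_0^1\Lambda(s)e^{-2\pi is}\,ds=\frac4{\pi^2}.
\]
If $\norm{f-\bp}\le\frac13$, then $\norm\bp\le1$ and $|\ip\bp{\varphi_\lambda^{\otimes n}}|\ge\frac4{\pi^2}-\frac13>\frac1{14}$. Theorem~\ref{th:grow} gives $N(mn+1)\ge4^n/196$.
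\end{proof}

In particular, for every $k$ there are networks of polynomial size with two hidden layers which need exponentially many neurons of degree $n^k$.

\section{Conclusion}

Raising the degree of the decision functions by one can save exponentially many neurons. No fixed degree, however, replaces a second hidden layer, whatever the weights and the activation functions. If the solution of \eqref{eq:op} is the function \eqref{eq:target}, then every reconstruction by ordinary shallow networks of fixed degree and subexponential width has relative error $1-o(1)$ or more, while a deep ansatz with $4n+1$ neurons contains the solution exactly.

These results concern large dimensions and do not limit the use of quadratic networks for images in two or three variables. The proof of Theorem~\ref{th:main} does not determine the best constant $\kappa$, and its dependence on $\varphi$ and $D$ remains open.

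\appendix
\section{Two one-dimensional lemmas}\label{sec:app}

We use the notation of Lemma~\ref{le:construct} and assume $\norm\varphi=1$.

\begin{lemma}[Splitting]\label{le:split}
Suppose that $X\varphi\notin V$. For every sufficiently small $\delta>0$ there are $g,u\in W$ with $\varphi=g+\delta X^\dagger u$ and $u\perp V$, such that $\omega=1-\norm g^2$ is positive, tends to $0$ with $\delta$, and satisfies \eqref{eq:split}.
\end{lemma}

\begin{proof}
The Tikhonov functional $\norm{\varphi-\delta X^\dagger u}^2+\delta\norm u^2$ is continuous, strictly convex and coercive on the closed subspace $W\cap V^\perp$ of $W$. Let $u$ be its minimizer and put $g=\varphi-\delta X^\dagger u$. The optimality condition is
\begin{equation}\label{eq:euler}
\ip g{X^\dagger v}=\ip uv\quad\text{ for all }v\in W\cap V^\perp .
\end{equation}
Thus the distribution $Xg-u$ vanishes on all test functions orthogonal to $V$. Since $V$ has finite dimension, $Xg-u\in V$. In particular $g\in W$. The choice $v=u$ in \eqref{eq:euler} gives
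\begin{equation}\label{eq:omega}
\omega=\norm\varphi^2-\norm g^2=2\delta\norm u^2+\delta^2\norm{X^\dagger u}^2 .
\end{equation}
For $\delta\le1$ this proves the first three estimates in \eqref{eq:split}.

As $\delta\to0$ we have $\norm{\delta u}^2\le\delta/2\to0$, so $g\to\varphi$ as distributions. Since $\norm g\le\norm\varphi$, the convergence is strong in $L^2$, and $\omega\to0$.

We claim that $\norm g_W\le C\norm u$ for small $\delta$. Otherwise $u/\norm g_W\to0$ in $L^2$ along a sequence $\delta\to0$. The functions $(Xg-u)/\norm g_W$ then form a bounded sequence in $V$. Along a subsequence, $Xg/\norm g_W\to v\in V$ in $L^2$ and $1/\norm g_W\to\tau\ge0$. In the limit,
\[
\tau X\varphi=v\qquad\text{and}\qquad\tau^2+\norm v^2=1 .
\]
These equations contradict each other if $\tau=0$, and they contradict $X\varphi\notin V$ if $\tau>0$. This proves the claim. Together with \eqref{eq:omega}, it gives $\omega>0$ and the last estimate in \eqref{eq:split}.
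\end{proof}

The normalization in the last lemma is similar in spirit to the isotropic position which Forster \cite{For02} used for lower bounds on the sign rank of matrices.

\begin{lemma}[Balanced weight]\label{le:balance}
Let $\norm g\le1$, and let $\norm{g-\varphi}$ and $t>0$ be sufficiently small in terms of $\varphi$ and $J$. Then there are real polynomials $\pi_0=1,\pi_1,\dots,\pi_J$, with $\deg\pi_j=j$, such that $K=\sum_jt^j\pi_j^2$ satisfies $1\le K\le2$ on $I$, and the $\pi_j$ are orthogonal and of equal norm in $L^2(|g|^2K^{-1}dx)$. Their coefficients are bounded in terms of $\varphi$ and $J$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the compact convex set of real polynomials $K$ of degree at most $2J$ with $1\le K\le2$ on $I$. The map $p\mapsto\norm{p\varphi}$ is a norm on the polynomials of degree at most $J$. Hence there is $c>0$ such that
\[
\int_I|p|^2\frac{|g|^2}K\,dx\ge c\norm p_\infty^2
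\]
for all these $p$, all $K\in\mathcal K$ and all $g$ close to $\varphi$.

For $K\in\mathcal K$ let $\pi_j^K$ be the orthogonal polynomials of the measure $|g|^2K^{-1}dx$, with positive leading coefficients and with the same norm as $\pi_0^K=1$. This norm is at most $1$, so $\norm{\pi_j^K}_\infty^2\le1/c$, which bounds the coefficients. If $t\le\min\{1,c/J\}$, the continuous map $K\mapsto\sum_{j=0}^Jt^j(\pi_j^K)^2$ sends $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point.
\end{proof}

\end{document}
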